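# Sharp bounds on the change of cluster distinctness under isotropic weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data with unknown clusters can be prepared for principal component analysis by whitening them and shrinking the remote observations. This is useful only if the clusters remain about as distinct as before. Nowakowska, Koronacki and Lipovetsky estimated the change in distinctness by $O(d\sqrt{k/n})$ for $n$ observations, $d$ variables and $k$ clusters, using a first-order approximation and a hypothesis suggested by simulations. We show that the true rate is $1/n$ and find the optimal leading constants. For clusters of equal size and weighting parameter $\alpha$, distinctness never falls by more than $d/(4\alpha n)$, whatever the data. For Gaussian mixtures the largest rise is asymptotically $(k-1)d/(4\alpha n)$, or $\sqrt{k-1}\,d/(4\alpha n)$ under the earlier hypothesis. With a common covariance matrix the change is $O(k/(\alpha n))$ in every dimension $d<n$. All the bounds hold for finite samples.

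*Keywords:* dimension reduction, Gaussian mixture models, Fisher's eigenvalues, leverage.

## 1. Introduction

### 1.1. State-of-the-art

Brubaker and Vempala [2] showed that whitening followed by radial reweighting can expose the components of a Gaussian mixture without labels. Invariant coordinate selection [9, 1] uses related constructions. These works ask which directions are recovered.

Nowakowska, Koronacki and Lipovetsky [8] asked how much such a transformation distorts the clusters. They measure distinctness by the mean Fisher eigenvalue $\bar\lambda$. Their main result, Proposition 3.9, compares the original data $X$ with the transformed data $Z$:

$$|\bar\lambda^Z-\bar\lambda^X|\le \frac{d}{\alpha\sqrt n}\left(\bar\lambda^X+\sqrt k\right).\tag{1}$$

The derivation discards terms beyond the first order. It also assumes that the squared norms of the whitened observations have standard deviation at most $d/n$. We know of no later sharpening of (1).

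Fisher's eigenvalues are squared cosines of principal angles, so general perturbation theory also applies. Knyazev and Argentati [6, Theorem 3.3] bound changes in such squared cosines by the sines of the angles between the original and perturbed subspaces. For a row scaling, the Kantorovich inequality [5, Section 7.4] controls these angles through the extreme weights. Under the hypothesis of [8] the extreme weights can differ by order $d/\sqrt n$, so this route again gives the rate $n^{-1/2}$. It also treats a loss and a gain of distinctness alike, whereas we find that they obey different bounds.

### 1.2. Model and notation

Let $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times d}$, where $2\le k\le d<n$. Observation $i$ belongs to cluster $c(i)$, and cluster $l$ has $n_l\ge1$ members. Put

$$r=k-1,\qquad m=\min_l n_l,\qquad q=\frac1m-\frac1n,\qquad \gamma=\frac{nq}{r}.$$

Then $\gamma\ge1$, with equality for clusters of equal size, and $n/m\le\gamma k$.

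Let $F=I-\mathbf 1\mathbf 1^T/n$. We assume that the total scatter matrix $T_X=X^TFX$ is nonsingular. The between-cluster scatter matrix is $B_X=\sum_l n_l(\bar x_l-\bar x)(\bar x_l-\bar x)^T$, where $\bar x_l$ and $\bar x$ are the cluster means and the grand mean. The $r$ largest eigenvalues of $T_X^{-1}B_X$ are $\lambda_1^X\ge\dots\ge\lambda_r^X$. Their mean $\bar\lambda^X\in[0,1]$ is the *structure distinctness coefficient*.

For $\alpha>0$ the transformation of [8] is, up to an irrelevant rotation,

$$Y=FXT_X^{-1/2},\qquad h_i=\|y_i\|^2,\qquad \omega_i=(1+h_i/\alpha)^{-1/2},\qquad Z=\operatorname{diag}(\omega)Y.$$

The $h_i$ are the leverages [4] of the centered data. Their mean is $\bar h=d/n$. We write

$$\delta_i=h_i-\bar h,\qquad s^2=\frac1n\sum_i\delta_i^2,\qquad D=\bar\lambda^Z-\bar\lambda^X.$$

The hypothesis of [8], which we assume only where stated, is

$$s\le d/n.\tag{H}$$

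A *Gaussian sample* has fixed labels and independent rows $x_i\sim N(\mu_{c(i)},\Sigma_{c(i)})$, with arbitrary means and positive definite covariances. An i.i.d. sample from a mixture is covered by conditioning on its labels. With equal mixing factors, $\gamma\to1$ almost surely as $n\to\infty$.

Norms and inner products are Euclidean or Frobenius unless stated otherwise. The letter $C$ denotes absolute constants.

### 1.3. Concept

Up to scale, $1-\bar\lambda$ is the value of a least squares problem. We insert the solution for $X$, suitably rescaled, into the problem for $Z$ and into its dual. This bounds $D$ from both sides by sums over single observations, with nothing discarded.

For clusters of equal size the outcome is as follows.

| Data | Bound | Optimality |
|---|---|---|
| Arbitrary | $\alpha nD\ge -d/4$ | sharp constant |
| Arbitrary, with (H) | $\alpha nD\le d^2/(k-1)+4d$ | sharp up to the term $4d$ |
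| Gaussian | $\alpha nD\le(1+o(1))(k-1)d/4$ | sharp constant |
| Gaussian, with (H) | $\alpha nD\le(1+o(1))\sqrt{k-1}\,d/4$ | sharp constant |
| Gaussian, common covariance | $\alpha n\,\mathbb E\lvert D\rvert\le Ck$ | sharp order |

The third and fourth rows hold at any fixed confidence level. There $o(1)\to0$ as $d\to\infty$, uniformly in $n$, $k$, $\alpha$ and the mixture. The fourth row is the setting of (1), and in essence it replaces $\sqrt n$ by $4n$.

### 1.4. Content

Section 2 derives the comparison inequalities. Section 3 applies them to arbitrary data and then to Gaussian samples. Section 4 constructs the matching examples, and Section 5 concludes.

## 2. Data transformation

### 2.1. Isotropic transformation

The matrix $P=YY^T$ is the orthogonal projector onto the column space of $FX$, and $P_{ii}=h_i$.

If $Za=b\mathbf 1$, then $(Ya)_i=b/\omega_i$. Summing over $i$ gives $b=0$, and hence $a=0$. Thus $[\mathbf 1,Z]$ has full column rank and $T_Z$ is nonsingular. Let $P_Z$ be the orthogonal projector onto the column space of $FZ$.

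Let the columns of $G\in\mathbb R^{n\times r}$ be an orthonormal basis of the centered vectors that are constant on clusters. The first lemma is the classical link between discriminant analysis and regression (see [3]).

**Lemma 2.1.** *The $\lambda_j^X$ are the eigenvalues of $G^TPG$, and the $\lambda_j^Z$ are those of $G^TP_ZG$. In particular $rD=\operatorname{tr}G^T(P_Z-P)G$, and $D$ is unchanged by invertible affine maps of the observations.*

*Proof.* We have $B_X=X^TGG^TX$ and $FG=G$. So $T_X^{-1}B_X$ has the same nonzero eigenvalues as $G^TXT_X^{-1}X^TG=G^TPG$. The same argument applies to $Z$. An invertible affine map preserves $P$, and $P$ determines $P_Z$. ∎

Put $R=G-PG$, and denote the rows of $G$, $PG$ and $R$ by $g_i$, $f_i$ and $e_i$. All three matrices have centered columns and operator norm at most one. Moreover,

$$\|g_i\|^2=\frac1{n_{c(i)}}-\frac1n\le q,\qquad \|f_i\|^2\le h_i,\qquad \sum_i\|e_i-f_i\|^2=\sum_i\left(\|e_i\|^2+\|f_i\|^2\right)=r.\tag{2}$$

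### 2.2. Weighting

As observed in [8], a common factor in the weights has no effect. We use this freedom by choosing a reference level $\tau\ge0$ and setting

$$t_i=\sqrt{\frac{\alpha+h_i}{\alpha+\tau}},\qquad e_*=\frac{\sum_it_ie_i}{\sum_it_i},\qquad \tilde e_i=e_i-e_*.$$

**Lemma 2.2.** *Let $\Gamma=\operatorname{tr}G^T(P_Z-P)G$. For every $\tau\ge0$,*

$$-\Gamma\le\sum_i\left[(t_i^{-2}-1)\|f_i\|^2+2(1-t_i^{-1})\langle g_i,f_i\rangle\right],\tag{3}$$

$$\Gamma\le\sum_i\left[(t_i^2-1)\|e_i\|^2-2(t_i-1)\langle g_i,e_i\rangle\right]+\frac1n\sum_i(t_i-1)^2,\tag{4}$$

$$\Gamma\le\sum_i2(t_i-1)\left[t_i\|\tilde e_i\|^2-\langle g_i,\tilde e_i\rangle\right].\tag{5}$$

*The same holds with $G$ replaced by any matrix with orthonormal centered columns.*

*Proof.* Each inequality comes from one trial matrix. Let $\Theta=\operatorname{diag}(t)$, so that $Z$ is a multiple of $\Theta^{-1}Y$. Since $G$ is centered, $R_Z=G-P_ZG$ is its least squares residual on $[\mathbf 1,Z]$. Also $\Gamma=\|R\|^2-\|R_Z\|^2$.

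The columns of $\Theta^{-1}PG$ lie in the column space of $Z$. Hence $\|R_Z\|^2\le\|G-\Theta^{-1}PG\|^2$, which is (3).

For the upper bounds we use the following fact. If $\Pi$ is an orthogonal projector and $\Pi W=0$, then

$$\|G-\Pi G\|^2\ge2\langle G,W\rangle-\|W\|^2.\tag{6}$$

This follows by expanding $\|G-\Pi G-W\|^2\ge0$.

First let $\Pi$ project onto the column space of $Z$, and take $W=\Theta R$. Since $\|R\|^2=2\langle G,R\rangle-\|R\|^2$, inequality (6) bounds $\|R\|^2-\|G-\Pi G\|^2$ by the first sum in (4). Let $z$ be the unit vector along $(I-\Pi)\mathbf 1$. Then

$$\|G-\Pi G\|^2-\|R_Z\|^2=\|G^Tz\|^2\le\|Fz\|^2=\frac{\|\Pi\mathbf 1\|^2}{n}\le\frac{\|\mathbf 1-t\|^2}{n}.$$

The last step uses $\Pi t=0$, which holds because $Y$ is centered. This proves (4).

Now let $\tilde R$ have rows $\tilde e_i$. The columns of $\Theta\tilde R$ are orthogonal to those of $[\mathbf 1,Z]$, and $\|R\|^2=2\langle G,\tilde R\rangle-\|\tilde R\|^2+n\|e_*\|^2$. Therefore (6) gives

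$$\Gamma\le n\|e_*\|^2+\sum_i\left[(t_i^2-1)\|\tilde e_i\|^2-2(t_i-1)\langle g_i,\tilde e_i\rangle\right].$$

Finally $ne_*=\sum_i(t_i-1)\tilde e_i$, so $n\|e_*\|^2\le\sum_i(t_i-1)^2\|\tilde e_i\|^2$. Substitution gives (5). ∎

The linear term in the next lemma is essentially the one considered in [8]. The lemma supplies its remainder.

**Lemma 2.3.** *With $A=\alpha+\bar h$,*

$$\left|rD+\frac1A\sum_i\delta_i\langle f_i,e_i\rangle\right|\le\frac3{\alpha A}\sum_i\delta_i^2\left(\|f_i\|^2+\|e_i\|^2+\frac1n\right).$$

*Proof.* Take $\tau=\bar h$, drop the index $i$, and put $u=t^2-1=\delta/A$. As $g=f+e$, the brackets in (3) and (4) equal, respectively,

$$(1-t^{-1})^2\|f\|^2+2(1-t^{-1})\langle f,e\rangle,\qquad (t-1)^2\|e\|^2-2(t-1)\langle f,e\rangle.$$

We have the identities

$$2(1-t^{-1})=u-(t-1)^2(1+2/t),\qquad 2(t-1)=u-(t-1)^2.$$

It remains to use $|t-1|\le|u|$, $\max(1,t^{-1},t^{-2})\le A/\alpha$ and $2|\langle f,e\rangle|\le\|f\|^2+\|e\|^2$. ∎

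## 3. Structure distinctness

### 3.1. Effect of weighting on arbitrary data

We begin with a bound that needs no assumption on the data.

**Proposition 3.1.** *For every data set and every partition,*

$$-\frac{\gamma(\bar h-h_{\min})}{4\alpha}\le D\le\frac{\gamma(h_{\max}-\bar h)}{4\alpha}.$$

*In particular, for clusters of equal size,*

$$\bar\lambda^Z\ge\bar\lambda^X-\frac{d}{4\alpha n}.$$

*Proof.* We choose $\tau$ so that every summand in Lemma 2.2 is a concave quadratic, and maximize it. If $h_i\ge\tau$, maximizing the summand of (3) over $f_i$ bounds it by

$$\frac{t_i-1}{t_i+1}\|g_i\|^2\le\frac{t_i^2-1}{4}\|g_i\|^2\le\frac{h_i-\tau}{4\alpha}\|g_i\|^2.\tag{7}$$

If $h_i\le\tau$, maximizing the summand of (5) over $\tilde e_i$ bounds it by

$$\frac{1-t_i}{2t_i}\|g_i\|^2\le\frac{t_i^{-2}-1}{4}\|g_i\|^2\le\frac{\tau-h_i}{4\alpha}\|g_i\|^2.\tag{8}$$

Take $\tau=h_{\min}$ in (7) and $\tau=h_{\max}$ in (8). Then sum over $i$, using $\|g_i\|^2\le\gamma r/n$. ∎

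**Corollary 3.2.** *For every $j$ and all cluster sizes,*

$$\lambda_j^Z\ge\lambda_j^X-\frac d{4\alpha m},\qquad |\lambda_j^Z-\lambda_j^X|\le\frac{h_{\max}-h_{\min}}{4\alpha}\le\frac{s\sqrt{2n}}{4\alpha}.$$

*Proof.* Applied to a single centered unit vector $g$, the same argument gives

$$-\sum_i(h_i-h_{\min})g_i^2\le4\alpha\,g^T(P_Z-P)g\le\sum_i(h_{\max}-h_i)g_i^2.$$

If $g$ is constant on clusters, then $g_i^2\le1/m$. Now apply Lemma 2.1 and Weyl's inequality. The last bound follows from $(h_{\max}-h_{\min})^2\le2\sum_i\delta_i^2$. ∎

Under (H) this gives $|D|\le d/(\alpha\sqrt{8n})$, so (1) holds without any approximation. The next proposition improves the rate.

**Proposition 3.3.** *For every data set and every partition,*

$$D\le\frac1\alpha\left(\frac{ns^2}{k-1}+\frac dn+3\sqrt\gamma\,s\right).$$

*For clusters of equal size, (H) therefore implies*

$$-\frac d{4\alpha n}\le\bar\lambda^Z-\bar\lambda^X\le\frac d{\alpha n}\left(\frac d{k-1}+4\right).\tag{9}$$

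*Proof.* The point is that $f_i$ can be large only where the leverage is large. By (2),

$$\delta_i\|f_i\|^2\le(h_i-2\bar h)_+h_i+\bar h\|f_i\|^2\le\delta_i^2+\bar h\|f_i\|^2.$$

Apply (4) with $\tau=\bar h$. Here

$$t_i^2-1=\frac{\delta_i}{\alpha+\bar h},\qquad |t_i-1|\le\frac{|\delta_i|}{2\alpha},\qquad (t_i-1)^2\le\frac{|\delta_i|}\alpha.$$

Writing $\|e_i\|^2=\|f_i\|^2+\langle g_i,e_i-f_i\rangle$, we obtain

$$\alpha rD\le ns^2+\bar hr+\sqrt q\sum_i|\delta_i|\left(\|e_i-f_i\|+\|e_i\|\right)+s.$$

By (2) and the Cauchy–Schwarz inequality, the third term is at most $2s\sqrt{qnr}=2\sqrt\gamma\,rs$. Divide by $\alpha r$. ∎

For fixed $\alpha$, bound (9) tends to zero once $n\gg d^2/k$. Bound (1) requires $n\gg kd^2$.

### 3.2. Effect of weighting on Gaussian mixtures

For Gaussian samples we can dispense with (H). A direct use of $h_{\max}$ would introduce $\log n$ into the bound, so we first allow a few leverages to exceed the reference level.

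**Lemma 3.4.** *Let $\tau\ge\max(q,\bar h)$ and $V=\sum_ih_i(h_i-\tau)_+$. For every data set,*

$$D\le\frac{\gamma(\tau-\bar h)}{4\alpha}+\frac{33V}{\alpha r}.$$

*Proof.* We may assume that the right side is at most one. Since $\sum_i(h_i-\tau)_+\le V/q$,

$$\frac1n\sum_i(\tau-h_i)_+\le\tau-\bar h+\frac V{\gamma r},\qquad \frac1n\sum_i|h_i-\tau|\le\tau-\bar h+\frac{2V}r\le4\alpha.\tag{10}$$

Put $a_i=\sqrt{1+h_i/\alpha}\ge1$ and $a_0=\sqrt{1+\tau/\alpha}$. Then $e_*=R^T(a-a_0\mathbf 1)/\sum_ia_i$, so

$$\|e_*\|^2\le\frac1{n^2}\sum_i(a_i-a_0)^2\le\frac1{\alpha n^2}\sum_i|h_i-\tau|\le\frac4n\le4q.$$

If $h_i>\tau$, it follows that $\|g_i\|\le\sqrt{h_i}$ and $\|\tilde e_i\|\le4\sqrt{h_i}$. The corresponding summand of (5) is at most

$$2(t_i-1)(16t_i+4)h_i\le32(t_i^2-1)h_i\le32h_i(h_i-\tau)/\alpha.$$

By (8) and (10), the other summands total at most $[\gamma r(\tau-\bar h)+V]/(4\alpha)$. Add the two parts and divide by $r$. ∎

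Let $\eta_l$ be the mean leverage in cluster $l$, and let $\eta=\max_l\eta_l$. Since $n_l\eta_l\le d$, we have $\eta\le d/m$. If $\mathbf 1_l$ is the indicator of cluster $l$, then $\eta_l-\bar h=\langle\mathbf 1_l/n_l-\mathbf 1/n,\delta\rangle\le s\sqrt{qn}$. Thus

$$\eta-\bar h\le\min\left(\gamma r\,d/n,\ \sqrt{\gamma r}\,s\right).\tag{11}$$

We recall Lévy's inequality [7, Chapter 2]. If $\theta$ is uniform on the unit sphere of $\mathbb R^N$, $N\ge3$, and $\varphi$ is 1-Lipschitz, then $\mathbb P(\varphi(\theta)>\mathbb E\varphi(\theta)+x)\le e^{-(N-2)x^2/2}$ for $x\ge0$.

**Lemma 3.5.** *For a Gaussian sample with $m\ge4$, every $i$ and every $x\ge0$,*

$$\mathbb P\left(\sqrt{h_i}>\sqrt{\eta_{c(i)}}+x\right)\le e^{-mx^2/8}.$$

*Proof.* Let $l=c(i)$, and let $\mathcal V$ be the space of centered vectors supported on cluster $l$. Let $O$ be an independent Haar orthogonal map of $\mathcal V$, extended by the identity on $\mathcal V^\perp$. The data $OX$ have the same law as $X$. Their projector is $OPO^T$, and $\eta_l$ is unchanged.

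Given $X$, the square root of the new $i$-th leverage is

$$\left\|P\left(\mathbf 1_l/n_l+\sqrt{1-1/n_l}\;\theta\right)\right\|,$$

with $\theta$ uniform on the unit sphere of $\mathcal V$. This function of $\theta$ is 1-Lipschitz. Its conditional law is the same for every member of the cluster, so its mean square is $\eta_l$ and its mean is at most $\sqrt{\eta_l}$. Apply Lévy's inequality with $N=n_l-1$, noting that $(n_l-3)/2\ge m/8$. ∎

We can now state the main bound for mixtures.

**Proposition 3.6.** *Consider a Gaussian sample with $m\ge4$. Let $0<\varepsilon<1$ and $L=\log(d/\varepsilon)$. With probability at least $1-\varepsilon$,*

$$D\le\frac\gamma{4\alpha}\left[\eta-\bar h+C\left(\sqrt{\frac{\eta L}m}+\frac Lm\right)\right].\tag{12}$$

*For clusters of equal size, on this event,*

$$-\frac d{4\alpha n}\le\bar\lambda^Z-\bar\lambda^X\le\frac{(k-1)d}{4\alpha n}\left(1+C\sqrt{L/d}\right)^2.\tag{13}$$

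*If the sample also satisfies (H), then*

$$\bar\lambda^Z-\bar\lambda^X\le\frac{\sqrt{k-1}\,d}{4\alpha n}\left(1+Ck^{1/4}\sqrt{L/d}\right)^2.\tag{14}$$

*Proof.* Apply Lemma 3.4 with $\tau=(\sqrt\eta+x)^2$ and $x^2=32L/m$. This is allowed because $\eta\ge\bar h$ and $x^2\ge q$.

Lemma 3.5 gives $\mathbb P(h_i>\tau)\le e^{-4L}$. Together with $\eta\le d/m$, it also gives $\mathbb Eh_i^4\le C(d/m)^4$. By the Cauchy–Schwarz inequality,

$$\mathbb EV\le\sum_i\left(\mathbb Eh_i^4\right)^{1/2}\mathbb P(h_i>\tau)^{1/2}\le Cn\varepsilon^2/m^2.$$

By Markov's inequality, $V\le Cn/m^2\le2C\gamma r/m$ with probability at least $1-\varepsilon$. This proves (12).

For equal sizes, (11) gives $\eta-\bar h\le\beta d/n$ with $\beta=r$, and with $\beta=\sqrt r$ under (H). Substituting this, $\eta\le2\beta d/n$ and $m=n/k$ into (12) gives (13) and (14). ∎

No separation of the means or bound on the covariances is needed. Since $k\le d$, both correction factors tend to one as $d\to\infty$ with $\varepsilon$ fixed.

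### 3.3. Effect of weighting under a common covariance

The factor $d$ above arises when clusters have different mean leverages. With a common covariance it disappears, even if $d$ is comparable to $n$. We need one standard computation.

**Remark 3.7.** Let $\Pi$ project onto a uniformly random subspace of dimension $\rho\nu$ in $\mathbb R^\nu$, where $\nu\ge2$. Then $\mathbb E\Pi=\rho I$, and for every symmetric $M$,

$$\operatorname{var}\operatorname{tr}(M\Pi)\le\frac{2\rho}{\nu}\|M\|^2.$$

*Proof.* We may take $0<\rho<1$ and $M=\operatorname{diag}(a_j)$. Each $\Pi_{jj}$ has the law $\mathrm{Beta}(\rho\nu/2,(1-\rho)\nu/2)$, with variance $\sigma^2=2\rho(1-\rho)/(\nu+2)$. These entries are exchangeable and have a constant sum. So the required variance is $\sigma^2\frac\nu{\nu-1}\sum_j(a_j-\bar a)^2$. Finally, $(\nu-1)(\nu+2)\ge\nu^2$. ∎

**Proposition 3.8.** *For a Gaussian sample with $\Sigma_1=\dots=\Sigma_k$ and $m\ge4$, in every dimension $k\le d<n$,*

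$$\mathbb E\left|\bar\lambda^Z-\bar\lambda^X\right|\le\frac{C\gamma^3k}{\alpha n}.$$

*Proof.* We condition on enough information to fix all $f_i$ and $e_i$, while leaving most of $P$ uniformly random. The linear term of Lemma 2.3 then nearly cancels.

By affine invariance, assume that the common covariance is $I$ and that the means are supported on the first $r$ coordinates. Write $X=[S,N]$, where $S$ has $r$ columns. Then $N$ is standard Gaussian and independent of $S$.

Let $\mathcal L$ be the column space of $[\mathbf 1,G,S,PG]$. Let $Q$ be its orthogonal projector, and put $b_i=Q_{ii}$ and $\bar b=\frac1n\sum_ib_i$. We have $\dim\mathcal L\le3k-2$, so $\nu=\dim\mathcal L^\perp\ge n/4+2$. The matrices $PG$, $R$ and $\mathbf 1/\sqrt n$ have columns in $\mathcal L$ and operator norm at most one. Hence

$$\|f_i\|^2\le b_i,\qquad\|e_i\|^2\le b_i,\qquad 1/n\le b_i.\tag{15}$$

*Step 1: the size of $b_i$.* If an orthogonal $O$ fixes $\mathbf 1$ and $G$, then $OX$ has the law of $X$, and it has $O\mathcal L$ in place of $\mathcal L$. So the part of $\mathcal L$ orthogonal to $[\mathbf 1,G]$ is, given its dimension $j\le2r$, uniform in a space of dimension $n-k$.

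Thus $b_i$ is bounded by $1/m$ plus a $\mathrm{Beta}(j/2,(n-k-j)/2)$ variable, read as zero if $j=0$. That variable has third moment at most $((2r+4)/(n-k))^3$. Since $n-k\ge3n/4$ and $k/n\le1/m$,

$$\mathbb Eb_i^3\le C/m^3.\tag{16}$$

*Step 2: the conditional law of $P$.* We have $P\mathbf 1=0$, $PS=FS$ and $P(PG)=PG$. So $P$ maps $\mathcal L$ into itself, and $P=P_0+P_1$ with orthogonal projectors $P_0=PQ$ and $P_1=P(I-Q)$. The pair $(S,PG)$ determines $Q$, $P_0$, all $f_i$ and $e_i$, and the rank $\rho\nu\le d$ of $P_1$.

Given $S$, the law of $P$ is invariant under conjugation by the compact group of orthogonal matrices fixing $\mathbf 1$, $G$ and $S$. The statistic $PG$ is equivariant, since $OPO^TG=OPG$. Therefore the conditional law of $P$ given $(S,PG)$ is invariant under the subgroup that also fixes $PG$. This subgroup is the orthogonal group of $\mathcal L^\perp$. Consequently the range of $P_1$ is conditionally uniform in $\mathcal L^\perp$.

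Let primes denote moments conditional on $(S,PG)$. By Remark 3.7, $\mathbb E'h_i=\rho+(P_0)_{ii}-\rho b_i$, which lies within $b_i$ of $\rho$. Averaging shows that $|\bar h-\rho|\le\bar b$. Using also $2\rho/\nu\le32d/n^2$, we get

$$|\mathbb E'\delta_i|\le b_i+\bar b,\qquad \operatorname{var}'\Big(\sum_ia_i\delta_i\Big)\le\frac{32d}{n^2}\sum_ia_i^2\tag{17}$$

for any coefficients $a_i$ determined by $(S,PG)$.

*Step 3: the two terms of Lemma 2.3.* By (15), (17) and $\sum_ib_i^2\ge1/n$,

$$\mathbb E'\Big|\sum_i\delta_i\langle f_i,e_i\rangle\Big|\le\sum_i(b_i+\bar b)b_i+\Big(\frac{32}n\sum_ib_i^2\Big)^{1/2}\le C\sum_ib_i^2.$$

Since $A\ge d/n$ and $d\ge k$, Hölder's inequality gives

$$\frac1A\,\mathbb E'\sum_i\delta_i^2b_i\le\frac nd\sum_i\left[(b_i+\bar b)^2+\frac{32d}{n^2}\right]b_i\le\frac{4n}k\sum_ib_i^3+\frac{96k}n.$$

Lemma 2.3, (15), (16) and $1/m\le\gamma k/n$ now yield

$$\alpha r\,\mathbb E|D|\le C\left(\frac n{m^2}+\frac{n^2}{km^3}+\frac kn\right)\le\frac{C\gamma^3k^2}n.$$

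Dividing by $\alpha r$ completes the proof. ∎

## 4. Optimality of the bounds

### 4.1. Large-sample limit

Let $v_1,\dots,v_k\in\mathbb R^r$ be the vertices of a centered regular simplex with $\|v_l\|^2=r$. For a uniformly random label $l$, the vector $v=v_l$ has mean zero and covariance $I$.

Let $x\in\mathbb R^d$ be jointly distributed with $l$, with mean zero, covariance $I$ and finite sixth moments. Put $\hat v=\mathbb E[vx^T]\,x$. We draw $m$ independent observations from each conditional law of $x$ given $l$. Throughout this section $n=km\to\infty$ with $d$, $k$ and $\alpha$ fixed, and limits are almost sure.

**Lemma 4.1.** *In this setting,*

$$\alpha nrD\to\operatorname{cov}\left(\|x\|^2,\langle\hat v,\hat v-v\rangle\right),\qquad (ns)^2\to\operatorname{var}\|x\|^2.$$

*Proof.* We may take $g_i=v_{c(i)}/\sqrt n$. With $\hat\Sigma=T_X/n$ and $\hat M=\frac1n\sum_iv_{c(i)}x_i^T$,

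$$nh_i=(x_i-\bar x)^T\hat\Sigma^{-1}(x_i-\bar x),\qquad \sqrt n\,f_i=\hat M\hat\Sigma^{-1}(x_i-\bar x).$$

Consider the three quantities

$$(ns)^2,\qquad n\sum_i\delta_i\langle f_i,e_i\rangle,\qquad n^2\sum_i\delta_i^2\left(\|f_i\|^2+\|e_i\|^2+1/n\right).$$

Each is a sample average of a polynomial of degree at most six in $(x_i,v_{c(i)})$, with almost surely convergent coefficients. By the strong law they converge to $\operatorname{var}\|x\|^2$, to $\mathbb E[(\|x\|^2-d)\langle\hat v,v-\hat v\rangle]$, and to a finite number. Lemma 2.3 gives the claim. ∎

### 4.2. Extremal examples

One family of Gaussian mixtures asymptotically fills the whole interval allowed by (13).

**Proposition 4.2.** *Fix $k\ge2$ and $-1<\beta<k-1$. For each $d\ge k$ there is a Gaussian mixture with*

$$\lim_n4\alpha nD=\beta d+O(k^2).$$

*If $|\beta|<\sqrt{k-1}$, the mixtures can be chosen with $\lim_n ns/d<1$ for all large $d$. If $\beta>\sqrt{k-1}$, they satisfy $\lim_n ns/d>1$ for all large $d$.*

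*Proof.* Let $w=k-1$ if $l=1$, and $w=-1$ otherwise. Then $\mathbb Ew=0$ and $\operatorname{var}w=r$. For $0<\rho<1$ and $-1/r<\theta<1$, the variables $a=1+\rho w$ and $b=1+\theta w$ are positive.

Take standard Gaussian vectors $\xi\in\mathbb R^r$ and $\zeta\in\mathbb R^{d-r}$, independent of each other and of $l$. Set

$$x=\left(\frac{v+\sqrt a\,\xi}{\sqrt2},\ \sqrt b\,\zeta\right).$$

Then $x$ has mean zero and covariance $I$, and $\hat v=(v+\sqrt a\,\xi)/2$. Therefore

$$\langle\hat v,\hat v-v\rangle=\frac{a\|\xi\|^2-r}4,\qquad \|x\|^2=\frac r2+\sqrt a\langle v,\xi\rangle+\frac{a\|\xi\|^2}2+b\|\zeta\|^2.$$

The term odd in $\xi$ contributes nothing to the covariance of these two variables. Also

$$\operatorname{var}(a\|\xi\|^2)=2r+\rho^2r^2(r+2),\qquad \operatorname{cov}(a\|\xi\|^2,b\|\zeta\|^2)=\rho\theta r^2(d-r).$$

Lemma 4.1 gives

$$4\alpha nD\to\rho\theta r(d-r)+\frac{\rho^2r(r+2)}2+1.\tag{18}$$

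Conditioning on $l$ shows that $d^{-2}\operatorname{var}\|x\|^2\to\theta^2r$ as $d\to\infty$.

Now take $\theta=\beta/(\rho r)$, which is admissible for $\rho$ close to one. Then $\theta^2r=\beta^2/(\rho^2r)$, and all the claims follow for $\rho$ close enough to one. ∎

Letting $\beta$ approach $-1$, $k-1$ and $\sqrt{k-1}$ shows that the constant $1/4$ cannot be lowered in Proposition 3.1, in (13) or in (14), for any $k$. For $\rho$ and $\theta$ near one, the limit (18) exceeds $rd/2$. So the order $kd/(\alpha n)$ is attained for all $d\ge k$. The proposition also shows that, for every $k\ge3$, there are Gaussian mixtures for which (H) fails in all sufficiently large samples.

Next we show that the quadratic term in Proposition 3.3 is needed, with coefficient exactly one.

**Proposition 4.3.** *For all $2\le k\le d$, $\sigma>0$ and $\varepsilon>0$, there is a bounded distribution with*

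$$ns\to\sigma,\qquad \lim_n\alpha nD\ge(1-\varepsilon)\frac{\sigma^2}{k-1}.$$

*Proof.* Let $\zeta$ be uniform on $\{\pm1\}^{d-r}$. Let $\xi$ be $p^{-1/2}$ times a uniform element of $\{\pm1\}^r$ with probability $p$, and zero otherwise. Take $l$, $\xi$ and $\zeta$ independent, and for $0<\lambda<1$ put

$$x=\left(\sqrt\lambda\,v+\sqrt{1-\lambda}\,\xi,\ \zeta\right).$$

Then

$$\operatorname{var}\|x\|^2=4\lambda(1-\lambda)r+(1-\lambda)^2r^2(1/p-1).$$

For $\lambda$ close to one we can choose $p$ so that this equals $\sigma^2$. Up to an additive constant,

$$\langle\hat v,\hat v-v\rangle=\lambda\|x\|^2-\sqrt{\lambda(1-\lambda)}\,\langle v,\xi\rangle.$$

Lemma 4.1 gives $\alpha nrD\to\lambda\sigma^2-2\lambda(1-\lambda)r$. This tends to $\sigma^2$ as $\lambda\to1$. ∎

For $\sigma$ slightly below $d$, these samples eventually satisfy (H). Hence, for clusters of equal size, the supremum of $\alpha nD$ under (H) lies between $d^2/(k-1)$ and $d^2/(k-1)+4d$.

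Finally, the factor $k$ in Proposition 3.8 cannot be removed.

**Proposition 4.4.** *For all $2\le k\le d$, there is a Gaussian mixture with a common covariance for which $\lim_n\alpha nD>k/128$.*

*Proof.* Put $j=\lfloor k/2\rfloor+1$, and let $J$ project onto the span of $v_2-v_1,\dots,v_j-v_1$. Then $\|Jv_l\|^2=k(1-1/j)$ for $l\le j$, and $Jv_l=0$ otherwise. With standard Gaussian $\xi$ and $\zeta$ as in Proposition 4.2, set

$$x=\left((I-J)v+\frac{J(v+\xi)}{\sqrt2},\ \zeta\right).$$

Write $U=\|J\xi\|^2-\|Jv\|^2$. Then $\langle\hat v,\hat v-v\rangle=U/4$ and $\|x\|^2=r+U/2+\langle Jv,\xi\rangle+\|\zeta\|^2$. Hence

$$\alpha nrD\to\frac{\operatorname{var}U}8=\frac{2(j-1)+(1-1/j)^2j(k-j)}8\ge\frac{j(k-j+4)}{32}>\frac{k^2}{128}.$$

The common covariance may be singular. To make it positive definite, add a small independent spherical Gaussian vector and rescale to covariance $I$. The limit in Lemma 4.1 depends continuously on the moments, so the strict inequality persists. ∎

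## 5. Conclusions

Under the hypothesis of [8], and for Gaussian mixtures without it, weighting changes structure distinctness at the rate $1/n$. A loss is bounded for all data: with equal cluster sizes and the value $\alpha=1/2$ used in [8], it is at most $d/(2n)$. A gain can be larger. Its worst-case order is $d^2/(kn)$ under (H) alone, $kd/n$ for Gaussian mixtures, $\sqrt k\,d/n$ when both assumptions hold, and $k/n$ for a common covariance.

The Gaussian constants are optimal as $d\to\infty$, and their exact values for a fixed small $d$ are not determined here. Like (1), our results concern the transformed data before projection. They do not address how well the leading principal components of $Z$ approximate Fisher's subspace, which [8] studies by simulation.

## References

1. C. Becquart, A. Archimbaud, A. Ruiz-Gazen, L. Prilć, K. Nordhausen, *Invariant coordinate selection and Fisher discriminant subspace beyond the case of two groups*, arXiv:2409.17631.
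2. S. C. Brubaker, S. S. Vempala, *Isotropic PCA and affine-invariant clustering*, FOCS 2008; arXiv:0804.3575.
3. T. Hastie, R. Tibshirani, A. Buja, *Flexible discriminant analysis by optimal scoring*, J. Amer. Statist. Assoc. 89 (1994), 1255–1270.
4. D. C. Hoaglin, R. E. Welsch, *The hat matrix in regression and ANOVA*, Amer. Statist. 32 (1978), 17–22.
5. R. A. Horn, C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
6. A. V. Knyazev, M. E. Argentati, *Majorization for changes in angles between subspaces, Ritz values, and graph Laplacian spectra*, SIAM J. Matrix Anal. Appl. 29 (2006), 15–32; arXiv:math/0508591.
7. M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
8. E. Nowakowska, J. Koronacki, S. Lipovetsky, *Dimension reduction for data of unknown cluster structure*, arXiv:1407.7811. Journal version: *Dimensionality reduction for data of unknown cluster structure*, Inform. Sci. 330 (2016), 74–87. Statements are quoted from the arXiv version.
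9. D. E. Tyler, F. Critchley, L. Dümbgen, H. Oja, *Invariant co-ordinate selection*, J. R. Stat. Soc. Ser. B 71 (2009), 549–592.
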